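# A Short Convergence Proof for Primal-Dual Decomposition of Strongly Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Marcotte and Zhu for primal-dual decomposition of equilibrium problems in $R^n$. The bifunction is strongly monotone, convex in its second argument, and has a Lipschitz partial gradient. The constraint mapping is Lipschitz and cone-convex, and satisfies Slater's condition. The proof evaluates one inequality at a Slater point and at the average of the iterates. It needs neither Ky Fan's theorem nor a multiplier theorem, allows larger stepsizes, and shows that the multipliers converge too. As in the original proof, the dual step uses the new primal iterate; an example shows that the index printed in the original algorithm cannot be kept.

**Keywords:** Equilibrium problem, auxiliary problem principle, decomposition, averaging.

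## 1 Introduction

The auxiliary problem principle was developed for optimization (Cohen [4], Cohen and Zhu [5]) and later applied to variational inequalities (see Zhu and Marcotte [13]) and to equilibrium problems (Mastroeni [7], Muu and Quoc [9]). Marcotte and Zhu [6] used it to decompose strongly monotone equilibrium problems with coupling constraints. Their main result, Theorem 6 of [6], asserts convergence of the resulting scheme under convexity, Lipschitz, Slater and stepsize conditions. Their proof, the only one we know, obtains an equilibrium from Ky Fan's theorem and a multiplier from convex duality. It then estimates the distance to this pair and establishes complementarity at cluster points by a separate argument.

In this paper we prove that theorem (Theorem 2 below) without first constructing a solution. There are two simplifications. First, when strong monotonicity is applied at the new iterate, the linearized primal step satisfies the same inequality as an exact step, up to a telescoping term and a smaller modulus. One argument therefore covers both algorithms of [6]. Second, that inequality can be tested at the average of the iterates, where Jensen's inequality supplies the sign that a solution would have supplied. Existence of the equilibrium and of its multiplier then comes out of the convergence proof.

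Several ingredients are borrowed. The distance $D$ below is that of [5, 6], and the three-point identity appears in Chen and Teboulle [3]. Lipschitz-type estimates for bifunctions, such as the second line of (15), are due to Antipin [1] and Mastroeni [7]; they are combined with strong monotonicity in [7, 9]. Slater points are used to bound dual iterates in Nedić and Ozdaglar [10], averaging for monotone problems is found in Bruck [2], and we use the segment argument of Minty [8]. The closest later works we know are Zhao and Zhu [11, Lemma 1] and Zhao, Zhu and Zhang [12, Lemma 4.1]. They derive inequalities resembling (10) for augmented Lagrangian schemes, and their convergence theorems assume that a solution exists.

## 2 Basic definitions and properties

Let $X\subseteq R^n$ be nonempty, closed and convex. Let $C\subseteq R^m$ be a closed convex cone, with dual cone $C^*=\{p:\langle p,v\rangle\ge0\ \ \forall v\in C\}$. The following assumptions hold throughout.

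- The bifunction $\Phi$ is continuous on $X\times X$. For each $x\in X$, the function $\Phi(x,\cdot)$ is convex and $\Phi(x,x)=0$.
- The mapping $\Theta:X\to R^m$ is Lipschitz with constant $\tau$ and **$C$-convex**: $\alpha\Theta(x)+(1-\alpha)\Theta(y)-\Theta(\alpha x+(1-\alpha)y)\in C$ for $x,y\in X$ and $\alpha\in[0,1]$. Hence $\langle p,\Theta(\cdot)\rangle$ is convex for $p\in C^*$.

This is the setting of the convergence theorems of [6], without compactness of $X$. The normalization $\Phi(x,x)=0$ is used there tacitly. The inequality defining $C^*$ is printed there in reverse, but is used as above.

The equilibrium problem asks for $x^*\in\Gamma=\{y\in X:\Theta(y)\in-C\}$ with

$$\Phi(x^*,y)\ge0\quad\forall y\in\Gamma. \tag{1}$$

We call $\Phi$ **strongly monotone** with modulus $\beta>0$ when

$$\Phi(x,y)+\Phi(y,x)\le-\beta\|x-y\|^2\quad\forall x,y\in X. \tag{2}$$

**Slater's condition** is

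$$\text{(CQ)}\qquad -\Theta(\hat y)\in\operatorname{int}C\quad\text{for some }\hat y\in X.$$

If the closed ball of radius $r>0$ about $-\Theta(\hat y)$ lies in $C$, then pairing a nonzero $p\in C^*$ with $-\Theta(\hat y)-rp/\|p\|$ gives

$$-\langle p,\Theta(\hat y)\rangle\ge r\|p\|\quad\forall p\in C^*. \tag{3}$$

We use a few textbook facts. One has $C^{**}=C$. A real convex function on $X$ has an affine minorant, and a continuous strongly convex one has a unique minimizer. A function $f$ with $B$-Lipschitz gradient on $X$ obeys the descent lemma $f(u)\le f(x)+\langle f'(x),u-x\rangle+\frac B2\|u-x\|^2$. The projection $\Pi$ onto $C^*$ satisfies

$$\langle v-\Pi(v),q-\Pi(v)\rangle\le0\quad\forall q\in C^*. \tag{4}$$

## 3 Lagrangian Duality by Averaging

Put $Z=X\times C^*$. The primal-dual system of [6] asks for $z^*=(x^*,p^*)\in Z$ such that

$$\text{(GES)}\qquad \Phi(x^*,y)+\langle p^*,\Theta(y)-\Theta(x^*)\rangle\ge0\quad\forall y\in X, \tag{5}$$

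$$\langle\Theta(x^*),q-p^*\rangle\le0\quad\forall q\in C^*. \tag{6}$$

For $w=(y,q)$ and $z=(x,p)$ in $Z$, define

$$\Psi(w,z)=\Phi(y,x)+\langle q,\Theta(x)\rangle-\langle p,\Theta(y)\rangle. \tag{7}$$

This bifunction is continuous, convex in $z$, and zero when $z=w$. The value $\Psi(z^*,w)$ is the left side of (5) minus that of (6). Thus (GES) is equivalent to $\Psi(z^*,\cdot)\ge0$ on $Z$.

If $z^*$ solves (GES), then $x^*$ solves (1). Indeed, taking $q\in p^*+C^*$ in (6) gives $\Theta(x^*)\in-C^{**}=-C$, and for $y\in\Gamma$ we have $\Phi(x^*,y)\ge\Psi(z^*,(y,0))\ge0$.

**Proposition 1** *Let (CQ) hold, and let $\rho>0$ and $\gamma$ satisfy $\rho\tau^2<2\gamma$. Let $d:X\times X\to[0,\infty)$ be continuous, with $d(x,x)=0$. Suppose that the points $z^k=(x^k,p^k)\in Z$ satisfy, for all $k\ge0$ and $y\in X$,*

$$\Phi(y,x^{k+1})+\langle p^k,\Theta(x^{k+1})-\Theta(y)\rangle+\gamma\|x^{k+1}-y\|^2\le d(y,x^k)-d(y,x^{k+1}), \tag{8}$$

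$$p^{k+1}=\Pi\big(p^k+\rho\Theta(x^{k+1})\big). \tag{9}$$

*Then $\{z^k\}$ converges to a solution of (GES).*

**Proof.** Fix $w=(y,q)\in Z$, and write $e=\|x^{k+1}-y\|$ and $t=\|p^{k+1}-p^k\|$. By (4) and (9),

$$\langle q-p^{k+1},\Theta(x^{k+1})\rangle\le\frac1\rho\langle q-p^{k+1},p^{k+1}-p^k\rangle=\frac{\|q-p^k\|^2-\|q-p^{k+1}\|^2-t^2}{2\rho}.$$

Add this and $\langle p^{k+1}-p^k,\Theta(x^{k+1})-\Theta(y)\rangle\le\tau et$ to (8). The left sides sum to $\Psi(w,z^{k+1})+\gamma e^2$. Since $\rho\tau^2<2\gamma$, the quadratic form $\gamma e^2-\tau et+t^2/(2\rho)$ is at least $c(e^2+t^2)$ for some constant $c>0$. With $D(w,z)=d(y,x)+\|q-p\|^2/(2\rho)$, we obtain for every $w\in Z$

$$\Psi(w,z^{k+1})+c\|x^{k+1}-y\|^2+c\|p^{k+1}-p^k\|^2\le D(w,z^k)-D(w,z^{k+1}). \tag{10}$$

*The Slater point.* Take $\hat w=(\hat y,0)$ and set $h(z)=\Psi(\hat w,z)+c\|x-\hat y\|^2$. By (3),

$$h(z)\ge\Phi(\hat y,x)+c\|x-\hat y\|^2+r\|p\|.$$

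As $\Phi(\hat y,\cdot)$ has an affine minorant, the sublevel sets of $h$ in $Z$ are compact. By (10), $D(\hat w,z^k)$ can increase only at a step that ends in $\{h\le0\}$, where $D(\hat w,\cdot)$ is bounded. So $D(\hat w,z^k)\le M$ for some $M$ and all $k$. Then (10) gives $h(z^{k+1})\le M$, and $\{z^k\}$ is bounded.

*The average.* Take $w_N=(y_N,q_N)=\frac1N\sum_{k=1}^Nz^k$. Jensen's inequality gives $\sum_{k=1}^N\Psi(w_N,z^k)\ge N\Psi(w_N,w_N)=0$. Summing (10) therefore yields

$$c\sum_{k=1}^N\big(\|x^k-y_N\|^2+\|p^k-p^{k-1}\|^2\big)\le D(w_N,z^0).$$

The averages are bounded, so a subsequence tends to some $\bar w=(x^*,\bar q)\in Z$. Keeping any fixed number of terms and passing to the limit, we get

$$c\sum_{k\ge1}\big(\|x^k-x^*\|^2+\|p^k-p^{k-1}\|^2\big)\le D(\bar w,z^0)<\infty.$$

Hence $x^k\to x^*$ and $p^{k+1}-p^k\to0$.

*The limit.* Let $p^*$ be any cluster point of $\{p^k\}$, and put $z^*=(x^*,p^*)$. Along a subsequence both $z^k$ and $z^{k+1}$ tend to $z^*$, so (10) gives $\Psi(\cdot,z^*)\le0$ on $Z$. For $w\in Z$ and $v=(1-\alpha)z^*+\alpha w$ with $0<\alpha<1$, it follows that

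$$0=\Psi(v,v)\le(1-\alpha)\Psi(v,z^*)+\alpha\Psi(v,w)\le\alpha\Psi(v,w).$$

Dividing by $\alpha$ and letting $\alpha\to0$ gives $\Psi(z^*,w)\ge0$. Thus $z^*$ solves (GES).

Finally, (10) with $w=z^*$ shows that $D(z^*,z^k)$ is nonincreasing. It tends to zero along the subsequence, hence along the whole sequence, and so $p^k\to p^*$. □

## 4 Convergence of the Decomposition Methods

Both algorithms start from a point $(x^0,p^0)\in Z$. For each, it suffices to verify (8). The first is intended for separable problems, although its convergence does not depend on separability. The point that [6] calls $x^k$ in this algorithm is called $x^{k+1}$ here.

**PRIMAL-DUAL ALGORITHM 1 (exact step)**

PRIMAL STEP. Choose $x^{k+1}\in X$ satisfying

$$\Phi(x^{k+1},y)+\langle p^k,\Theta(y)-\Theta(x^{k+1})\rangle\ge0\quad\forall y\in X. \tag{11}$$

DUAL STEP. Compute $p^{k+1}$ from (9).

The following statement contains Theorem 5 of [6].

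**Theorem 1** *Let $\Phi$ be strongly monotone with modulus $\beta$, let (CQ) hold, and let $\rho>0$ satisfy $\rho\tau^2<2\beta$. Then every sequence $\{(x^k,p^k)\}$ produced by Algorithm 1 converges to a solution of (GES).*

**Proof.** Inequalities (2) and (11) give (8) with $d=0$ and $\gamma=\beta$. Apply Proposition 1. □

The second algorithm linearizes $\Phi$ and uses an auxiliary function $K$. We write $\nabla_2\Phi$ for the gradient in the second argument.

**PRIMAL-DUAL ALGORITHM 2 (linearized step)**

PRIMAL STEP. Choose $x^{k+1}\in X$ satisfying, for all $y\in X$,

$$\langle\epsilon\nabla_2\Phi(x^k,x^k)+K'(x^{k+1})-K'(x^k),\,y-x^{k+1}\rangle+\epsilon\langle p^k,\Theta(y)-\Theta(x^{k+1})\rangle\ge0. \tag{12}$$

DUAL STEP. Compute $p^{k+1}$ from (9).

This is the iteration analyzed in the proof of Theorem 6 of [6]; see Remark 2.

**Theorem 2** *Suppose that*

(i) *$\Phi$ is continuously differentiable and satisfies (2) with $\beta>0$;*

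(ii) *on $X\times X$, the gradient $\nabla_2\Phi$ is $A$-Lipschitz in its first argument and $B$-Lipschitz in its second;*

(iii) *(CQ) holds;*

(iv) *$K$ is continuously differentiable and strongly convex with constant $b>0$ on $X$;*

(v) *the stepsizes $\epsilon,\rho>0$ satisfy*

$$\rho\tau^2<2\beta,\qquad \epsilon\Big(B+\frac{A^2}{2\beta-\rho\tau^2}\Big)<b.$$

*Then (12) has exactly one solution at each iteration, and the sequence $\{(x^k,p^k)\}$ produced by Algorithm 2 converges to a solution $(x^*,p^*)$ of (GES). In particular, the sequence is bounded and $x^*$ solves (1).*

The stepsize conditions of [6] are

$$\rho\tau^2<\beta,\qquad\epsilon\,(A^2/\beta+B+\rho\tau^2)<b. \tag{13}$$

They imply (v), because they give $2\beta-\rho\tau^2>\beta$. Theorem 2 therefore contains Theorem 6 of [6].

**Proof.** Inequality (12) is the necessary and sufficient optimality condition for minimizing

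$$K(y)+\langle\epsilon\nabla_2\Phi(x^k,x^k)-K'(x^k),y\rangle+\epsilon\langle p^k,\Theta(y)\rangle$$

over $y\in X$. This function is continuous and strongly convex, so $x^{k+1}$ exists and is unique.

Define

$$d(y,x)=\frac1\epsilon\big[K(y)-K(x)-\langle K'(x),y-x\rangle\big]\ge\frac b{2\epsilon}\|y-x\|^2.$$

Fix $y\in X$, and write $x=x^k$, $u=x^{k+1}$, $s=\|u-x\|$ and $e=\|u-y\|$. Expanding the definition of $d$ gives the three-point identity $\frac1\epsilon\langle K'(u)-K'(x),y-u\rangle=d(y,x)-d(y,u)-d(u,x)$. Thus (12) implies

$$\langle p^k,\Theta(u)-\Theta(y)\rangle\le\langle\nabla_2\Phi(x,x),y-u\rangle+d(y,x)-d(y,u)-\frac b{2\epsilon}s^2. \tag{14}$$

Moreover,

$$\begin{aligned}
\langle\nabla_2\Phi(x,x),y-u\rangle&\le\Phi(x,y)-\Phi(x,u)+\tfrac B2s^2\\
&\le\Phi(u,y)+Ase+\tfrac B2s^2\\
&\le-\Phi(y,u)-\beta e^2+Ase+\tfrac B2s^2.
\end{aligned}\tag{15}$$

The first line applies convexity of $\Phi(x,\cdot)$ between $x$ and $y$, and the descent lemma between $x$ and $u$. The second holds because $\Phi(x,\cdot)-\Phi(u,\cdot)$ has gradient of norm at most $As$, and so changes by at most $Ase$ from $u$ to $y$. The third is (2).

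Put $\mu=b/\epsilon-B$, which is positive by (v). Insert (15) into (14) and use $Ase-\frac\mu2s^2\le\frac{A^2}{2\mu}e^2$. The result is (8) with $\gamma=\beta-A^2/(2\mu)$. Condition (v) gives $\rho\tau^2<2\gamma$, and Proposition 1 applies. □

**Remark 1** In [6], strong monotonicity is applied at $x^k$, while the dual step produces an error at $x^{k+1}$. The passage from (43) to (44) there reconciles the two by bounding $\|x^{k+1}-x^*\|^2$ by $\|x^{k+1}-x^k\|^2+\|x^k-x^*\|^2$, which in general requires a factor 2. In the proof above both terms occur at $x^{k+1}$, so this step disappears.

**Remark 2** Formula (39) of [6] prints the dual step of Algorithm 2 with $\Theta(x^k)$, whereas the proof there uses $\Theta(x^{k+1})$ throughout. With the printed index the theorem is false.

To see this, identify $R^2$ with the complex plane, put $p^*=2+2i$, and take

$$X=\{|x|\le2\},\quad C=R^2_+,\quad\Theta(x)=x,\quad K(x)=\tfrac12|x|^2,\quad\Phi(x,y)=\langle(1-i)x-p^*,\,y-x\rangle.$$

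Then (CQ) holds, $\beta=b=\tau=1$, $A=\sqrt2$ and $B=0$. The stepsizes $\rho=2/3$ and $\epsilon=3/10$ satisfy (13). With $\lambda=(4+3i)/5$, the points

$$x^k=\lambda^k\in X,\qquad p^k=p^*-(\tfrac13+i)\lambda^k\in C^*$$

obey $x^{k+1}=x^k-\epsilon\big((1-i)x^k-p^*+p^k\big)$ and $p^{k+1}=p^k+\rho x^k$. They therefore satisfy (12) and the printed dual step. Yet $x^k$ rotates on the unit circle and has no limit.
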